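# Worst-Case Estimates for the Leading Eigenvalues in the Lanczos Method

Claude

*Autonomous unpublished manuscript*

**1.** The subject of this paper is the generalized gradient method, now called the Lanczos method, in exact arithmetic. Let $A$ be a real symmetric matrix, $f$ a unit vector, $H_k$ the span of $f,Af,\dots,A^kf$, and $B$ the compression of $A$ to $H_k$. We restrict $A$ to the smallest invariant subspace containing $f$. Its eigenvalues $\lambda_1>\lambda_2>\cdots$ are then simple, and the components $b_i$ of $f$ along the eigenvectors are not zero. The eigenvalues $\mu_1>\mu_2>\cdots$ of $B$ satisfy $\mu_i\le\lambda_i$.

Fix integers $k\ge j\ge1$. The *data* for an estimate of $\mu_j$ are $\lambda_1,\dots,\lambda_j$, the components $b_1,\dots,b_j$, and an interval $[\alpha,\beta]$, $\alpha<\beta<\lambda_j$, that contains the other eigenvalues. Put $d=\lambda_j-\beta$ and $\sigma=1-\sum_{i\le j}b_i^2$, and assume $\sigma>0$. A pair $(A,f)$, of any order, that has these data will be called *admissible*.

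The classical estimate is due to Kaniel [8, Theorem 5.3]. It was corrected by Paige [13] and recast by Saad [14]. In Saad's form (see also [7, Section 5.1]) it states that if $j=1$ or $\mu_{j-1}>\lambda_j$, then

$$\lambda_j-\mu_j\le\frac{\sigma(\lambda_j-\alpha)}{b_j^2}\prod_{i<j}\Big(\frac{\mu_i-\alpha}{\mu_i-\lambda_j}\Big)^2\;T_{k-j+1}\Big(1+\frac{2d}{\beta-\alpha}\Big)^{-2},\tag{1.1}$$

where $T_n$ is the Chebyshev polynomial. The Kaniel–Paige form has $\lambda_i$ in place of $\mu_i$ and adds the errors of the earlier eigenvectors. Our aim is to find the best estimate that the data allow, namely

$$\Delta=\sup\{\lambda_j-\mu_j:\ (A,f)\text{ admissible}\},$$

at every step $k\ge j$.

In Section 2 we characterize $\Delta$ exactly, through a maximum over sets of $k+2-j$ nodes. Section 3 contains two auxiliary lemmas on polynomials. In Section 4 we replace the maximum by an elementary expression with two real parameters. It is correct within a factor 16 for all data and all $k\ge j$.

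In Section 5 we obtain the improved form of Kaniel's theorem:

$$\frac{e_j}{1+e_j/d}\le\Delta\le\frac{4e_j}{1-S},\qquad S=4\sum_{i<j}\frac{e_i}{\lambda_i-\lambda_j}.\tag{1.2}$$

The right-hand inequality requires $S<1$. The $e_i$ depend only on $k$ and the data. For instance, let $u_i=((\lambda_i-\beta)/(\lambda_i-\alpha))^{1/2}$. If $k+\frac12\ge\frac1{2u_j}+\sum_{i<j}\frac1{u_i}$, then

$$e_j=\frac{\sigma}{b_j^2}\,\frac{4d}{(1+u_j)^2}\Big(\frac{1-u_j}{1+u_j}\Big)^{2k}\prod_{i<j}\Big(\frac{u_i+u_j}{u_i-u_j}\Big)^2.\tag{1.3}$$

A companion estimate is strictly smaller than (1.1) whenever (1.1) applies. Finally, when the first $j$ logarithmic gaps are at least $\delta$, we determine the worst-case number of steps up to rounding and an additive term $5/\sqrt\delta$, which does not grow with $j$. For small $j\delta$ the larger eigenvalues cost about $2\sqrt{(j-1)/\delta}$ steps. Estimate (1.1) charges for them a number of order $j\log(1/(j\delta))/\sqrt\delta$.

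Li [10] showed by examples that the classical rate is correct for the two extreme eigenvalues. The later estimates for several eigenvalues in [11, 12, 15], when applied to a single initial vector, keep a power or a product of reciprocal gaps, as (1.1) does. Potential theory gives $n$th-root asymptotics for sequences of matrices with a limiting spectral distribution [2, 9], and the square-root law for equally spaced eigenvalues is visible there. The closest results for a single matrix concern conjugate gradients. They are Greenbaum's exact worst-case formula [6], which is the model for Section 2, and the outlier estimate of Beckermann and Helart [3], which is sharp up to a universal constant. Those problems involve one polynomial. The problem for $\mu_j$ involves a $j$-dimensional space of polynomials and an indefinite quadratic form.

None of our estimates depends on the size of $A$. The smallest eigenvalues are covered by passing to $-A$.

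**2. The Worst Matrix.** In this section $[\alpha,\beta]$ may be replaced by any nonempty compact set $K\subset(-\infty,\lambda_j)$. Let $\mathcal P_k$ be the real polynomials of degree at most $k$. Fix $t<\lambda_j$ and put $a_i=b_i^2(\lambda_i-t)$. For an admissible pair there is a positive measure $V$ of mass $\sigma$ on $K$ such that

$$\big((A-t)p(A)f,\,p(A)f\big)=\sum_{i\le j}a_ip(\lambda_i)^2-\int(t-x)p(x)^2\,dV.\tag{2.1}$$

Every finitely supported $V$ of this kind comes from a diagonal matrix. By the minimax principle, $\mu_j\ge t$ exactly when (2.1) is nonnegative on some $j$-dimensional subspace of $H_k$. For $y\in\mathbb R^j$ define

$$\|p\|_t=\max_{x\in K}(t-x)_+^{1/2}|p(x)|,\qquad N_t(y)=\min\{\|p\|_t:\ p\in\mathcal P_k,\ p(\lambda_i)=y_i\ (i\le j)\},$$

$$G(t)=\max_{y\ne0}\frac{N_t(y)^2}{\sum_i a_iy_i^2}.\tag{2.2}$$

Let $X$ range over the sets of $k+2-j$ points of $K\cap(-\infty,t)$, and write

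$$\Omega(z)=\prod_{i\le j}(z-\lambda_i)\prod_{x\in X}(z-x),\qquad h_x=\frac1{(t-x)^{1/2}|\Omega'(x)|},\qquad h_X=\sum_{x\in X}h_x .$$

PROPOSITION 2.1. *With the convention that an empty maximum is zero,*

$$G(t)=\max_X\ \frac1{h_X^2}\sum_{i\le j}\frac1{a_i\,\Omega'(\lambda_i)^2}.\tag{2.3}$$

*If $G(t)>0$, there are a set $X$ and a polynomial $p_*\in\mathcal P_k$ such that:*

(i) *$\|p_*\|_t=1$ and $\sum_i a_ip_*(\lambda_i)^2=1/G(t)$;*

(ii) *$(t-x)^{1/2}p_*(x)$ takes the values $\pm1$ alternately on $X$;*

(iii) *the numbers $p_*(\lambda_1),\dots,p_*(\lambda_j)$ are nonzero and alternate in sign.*

*Proof.* The divided difference of $p\in\mathcal P_k$ at the $k+2$ zeros of $\Omega$ vanishes:

$$\sum_{i\le j}\frac{p(\lambda_i)}{\Omega'(\lambda_i)}=-\sum_{x\in X}\frac{p(x)}{\Omega'(x)}.\tag{2.4}$$

Hence, for every $X$ and $y$,

$$\Big|\sum_i y_i/\Omega'(\lambda_i)\Big|\le h_XN_t(y).\tag{2.5}$$

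The polynomials that compete in $N_t(y)$ differ by $q(x)\prod_i(\lambda_i-x)$ with $q\in\mathcal P_{k-j}$, and the product is positive on $K$. If $N_t(y)>0$, Chebyshev's alternation theorem [1] shows that for a minimal $p$ the function $(t-x)^{1/2}p(x)$ takes the values $\pm N_t(y)$ alternately on some set $X$. Since $\Omega'$ also alternates on $X$, equality holds in (2.5) for this set.

Thus $N_t(y)=\max_X h_X^{-1}|\sum_i y_i/\Omega'(\lambda_i)|$, and the Cauchy–Schwarz inequality gives (2.3). If $y$ is a maximizer in (2.2) and $X$ is its alternation set, the case of equality forces $y_i$ to be proportional to $1/(a_i\Omega'(\lambda_i))$. These numbers alternate in sign. Take for $p_*$ the normalized minimal polynomial of this $y$. ∎

THEOREM 2.1. *Let $k\ge j$ and $t<\lambda_j$. Then $\mu_j\ge t$ for every admissible pair if and only if $\sigma G(t)\le1$. If $\sigma G(t)>1$, there is an admissible pair of order $k+2$ with $\mu_j<t$.*

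*Proof.* Let $\sigma G(t)\le1$ and let an admissible pair be given. Choose $p_y\in\mathcal P_k$ to minimize $\int(t-x)_+p^2\,dV$ subject to $p(\lambda_i)=y_i$. This is a least squares problem, so $p_y$ can be chosen linear in $y$. We have

$$\int(t-x)p_y^2\,dV\le\sigma N_t(y)^2\le\sum_i a_iy_i^2 .$$

So (2.1) is nonnegative on the vectors $p_y(A)f$. Their first $j$ components are $b_iy_i$, so they form a space of dimension $j$. Hence $\mu_j\ge t$.

Now let $\sigma G(t)>1$. Take $X$ and $p_*$ from Proposition 2.1, and let $V$ have mass $\sigma h_x/h_X$ at each $x\in X$. If $p\in\mathcal P_k$ agrees with $p_*$ at all the $\lambda_i$, then (2.4) and (ii) give

$$h_X=\Big|\sum_{x\in X}\frac{p(x)}{\Omega'(x)}\Big|\le\sum_{x\in X}h_x(t-x)^{1/2}|p(x)|.$$

By the Cauchy–Schwarz inequality, $\int(t-x)p^2\,dV\ge\sigma>1/G(t)$. So (2.1) is negative for such $p$. It is also negative if $p\ne0$ vanishes at all the $\lambda_i$, since $p$ cannot then vanish on all of $X$. Every $j$-dimensional subspace of $\mathcal P_k$ contains a polynomial of one of these two kinds. Hence $\mu_j<t$. ∎

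*Remark.* The inequality $\mu_j<t$ persists when a little of the mass of $V$ is moved to the endpoints of $K$. So $\Delta$ is unchanged if we require $\alpha=\lambda_{\min}$ and $\beta=\lambda_{j+1}$, as in [8].

**3. A Property of Alternating Polynomials.** From now on $K=[\alpha,\beta]$. Let $\alpha<t\le\lambda_j$ and $\alpha<c\le\min(\beta,t)$. The function

$$u_c(x)=\Big(\frac{x-c}{x-\alpha}\Big)^{1/2}$$

maps the complement of $[\alpha,c]$ in the sphere onto the right half-plane, with $u_c(\infty)=1$. Its inverse is $x(u)=(c-\alpha u^2)/(1-u^2)$. For $p\in\mathcal P_k$ and a finite set $Z\subset(\beta,\infty)$ put

$$F_p(u)=(t-\alpha)^{1/2}\,\frac{u+u_c(t)}{u+1}\Big(\frac{1-u}{1+u}\Big)^kp(x(u)),\qquad Q_Z(u)=\prod_{\zeta\in Z}\frac{u-u_c(\zeta)}{u+u_c(\zeta)}.$$

The rational function $F_p$ has no pole other than $u=-1$. On the imaginary axis $x=x(u)$ lies in $[\alpha,c]$, and

$$|F_p(u)|=(t-x)^{1/2}|p(x)|\le\|p\|_t,\qquad |Q_Z(u)|=1.\tag{3.1}$$

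For $x>\beta$, $x\notin Z$, and $u=u_c(x)$ we have $|F_p(u)/Q_Z(u)|=R_c(x,Z,t)\,|p(x)|$, where

$$R_c(x,Z,t)=(t-\alpha)^{1/2}\,\frac{u+u_c(t)}{u+1}\Big(\frac{1-u}{1+u}\Big)^k\prod_{\zeta\in Z}\frac{u+u_c(\zeta)}{|u-u_c(\zeta)|}.\tag{3.2}$$

If $p$ vanishes on $Z$, the maximum principle gives $R_c(x,Z,t)|p(x)|\le\|p\|_t$. We shall need a converse. Beckermann and Helart [3, Theorem 1.3] proved one, for more general weights, with the constant $e^{15383}$. We prove the special case that we need with a small constant, using a comb map (see [5]).

LEMMA 3.1. *Let $Z$ have $m<k$ points and put $n=k-m$. Let $p\in\mathcal P_k$ vanish on $Z$ and satisfy $\|p\|_t=1$. Suppose that $Y(x)=(t-x)^{1/2}p(x)$ takes the values $\pm1$ alternately at points $x_0<\dots<x_n$ of $[\alpha,\min(\beta,t)]$. Then, with $c=x_n$,*

$$2R_c(x,Z,t)\,|p(x)|\ge1\qquad(x>\beta,\ x\notin Z).$$

*Proof.* There is a zero $\nu_r$ of $p$ in each interval $(x_{r-1},x_r)$. So $p$ has degree exactly $k$, and its zeros are the $\nu_r$ and the points of $Z$. As $|Y|$ decreases to the left of $\nu_1$, we have $x_0=\alpha$. Also $(\log|Y|)''<0$ on $[\alpha,c]$ away from the zeros. Hence $Y$ is strictly monotone on each $[x_{r-1},x_r]$, and its only critical points in $(\alpha,c)$ are the nondegenerate ones $x_1,\dots,x_{n-1}$. The equation $Y(\chi(\varphi))=Y(\alpha)\cos\varphi$ therefore defines an increasing map $\chi$ of $[0,n\pi]$ onto $[\alpha,c]$. In the interior it is real analytic, with $\chi'>0$.

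We first continue $\chi$ to the strip $0<\operatorname{Re}\varphi<n\pi$. In the upper half-plane $\mathbb C_+$ set, with principal branches,

$$\Lambda(x)=C+\sum_r\log(x-\nu_r)+\sum_{\zeta\in Z}\log(\zeta-x)+\tfrac12\log(t-x),$$

where the real constant $C$ is chosen so that $\operatorname{Re}\Lambda=\log|Y|$. Since $\operatorname{Im}\Lambda'<0$ on the convex set $\mathbb C_+$, the map $\Lambda$ is injective. It tends to infinity at the zeros of $p$, at $t$ and at $\infty$. Its other boundary values satisfy:

- $\operatorname{Im}\Lambda=n\pi$ to the left of $\nu_1$;
- $\operatorname{Im}\Lambda=(n-r)\pi$ and $\operatorname{Re}\Lambda\le0$ on $(\nu_r,\nu_{r+1})$;
- $\operatorname{Im}\Lambda\le0$ to the right of $\nu_n$.

So the boundary of $\Lambda(\mathbb C_+)$ does not meet the connected set

$$\Sigma=\{0<\operatorname{Im}w<n\pi\}\setminus\{\operatorname{Re}w\le0,\ \operatorname{Im}w\in\pi\mathbb Z\}.$$

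Points just above $\nu_1$ are mapped into $\Sigma$. Hence $\Sigma\subset\Lambda(\mathbb C_+)$.

On the upper half of the strip consider $\ell(\varphi)=i(n\pi-\varphi)+\log\frac12(1+e^{2i\varphi})$, a logarithm of $(-1)^n\cos\varphi$. On the line $\operatorname{Re}\varphi=r\pi$ it has imaginary part $(n-r)\pi$ and positive real part. Between these lines $\cos\varphi$ is not real. So $\ell$ takes its values in $\Sigma$. On the real segment $\ell=\Lambda\circ\chi$, and the local continuation of $\chi$ sends points above the segment into $\mathbb C_+$ because $\chi'>0$. Thus $\Lambda^{-1}\circ\ell$ continues $\chi$ to the upper half of the strip. Reflection continues it to the whole strip, with nonreal values at nonreal points.

Now fix $u_0>0$, and let $M$ be the real Möbius map

$$M(x)=\frac{\tau^2-u_0^2}{\tau^2+u_0^2},\qquad \tau^2=\frac{c-x}{x-\alpha}.$$

The function $\theta=\arccos(M\circ\chi)$ is analytic in the strip, and $0<\operatorname{Re}\theta<\pi$. On the real segment it equals $\pi-2\arctan(\tau/u_0)$ and increases from $0$ to $\pi$. The rational function $F_p/Q_Z$ has no zeros or poles in the open right half-plane. So Poisson's formula and (3.1) give

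$$\log\Big|\frac{F_p(u_0)}{Q_Z(u_0)}\Big|=\frac1\pi\int_0^{n\pi}\log|\cos\varphi|\,d\theta(\varphi).\tag{3.3}$$

For $0\le\operatorname{Re}v<\pi/2$ define the bounded harmonic function

$$U(v)=\sum_{r=1}^n\operatorname{Re}\Big[\theta\big((r-\tfrac12)\pi+v\big)-\theta\big((r-\tfrac12)\pi-v\big)\Big].$$

Since $\theta(\bar\varphi)=\overline{\theta(\varphi)}$, it vanishes for $\operatorname{Re}v=0$. As $v$ approaches a point with real part $\pi/2$, the same symmetry cancels all terms except the two outermost, so $\limsup U\le\pi$. By the maximum principle for bounded functions in a strip, $U(v)\le2\operatorname{Re}v$.

For real $v$, the number $U(v)$ is the $d\theta$-measure of the set where $|\cos\varphi|\le\sin v$. Hence (3.3) is at least $\frac2\pi\int_0^{\pi/2}\log\sin v\,dv=-\log2$. Taking $u_0=u_c(x)$ proves the lemma. ∎

LEMMA 3.2. *Let $Z$ have $m<k$ points, and let $x>\beta$, $x\notin Z$. Put*

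$$R(x,Z)=\sup_{\alpha<c\le\beta}R_c(x,Z,\lambda_j),\qquad N=\min\{\|p\|_{\lambda_j}:\ p\in\mathcal P_k,\ p|_Z=0,\ p(x)=1\}.$$

*Then $R(x,Z)\le N\le2R(x,Z)$, and $N/R(x,Z)\to2$ as $k\to\infty$. The supremum is attained at $c=\beta$ if the function*

$$\rho(c)=k+\frac12-\frac1{2u_c(\lambda_j)}-\sum_{\zeta\in Z}\frac1{u_c(\zeta)}\tag{3.4}$$

*is nonnegative at $\beta$, and otherwise at the unique zero of $\rho$.*

*Proof.* The lower bound is the maximum principle. The minimal polynomial alternates at $k-m+1$ points, so the upper bound follows from Lemma 3.1.

From $\partial_cu_c=-(1-u_c^2)/(2(c-\alpha)u_c)$ we obtain

$$\partial_c\log R_c(x,Z,\lambda_j)=\frac{\rho(c)}{(c-\alpha)u_c(x)}.$$

The function $\rho$ decreases strictly from $\rho(\alpha)=k-m>0$. This locates the maximum. (The same equation for the endpoint occurs in [3].)

The limit is proved with Bernstein's classical polynomials. For large $k$ the maximum is at $c=\beta$. Put $n=k-m$ and $z=(1-u)/(1+u)$, so that $x(u)$ is an affine function of $z+1/z$. For $p=q\prod_{\zeta\in Z}(\zeta-\cdot)$ with $q\in\mathcal P_n$ we have $F_p/Q_Z=D(z)z^nq$. Here $D$ is a real rational function, independent of $k$, with no zeros or poles in $|z|\le1$.

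Given $0<\epsilon<1$, choose a real polynomial $h$ with $|Dh-1|\le\epsilon$ in the disc. For $n\ge\deg h$,

$$q_n=\tfrac12\big(z^{-n}h(z)+z^nh(1/z)\big)$$

belongs to $\mathcal P_n$. The argument of $z^{-n}h(z)$ changes by $-n\pi$ along the upper unit semicircle. So $|D|q_n$ takes values of modulus at least $1-\epsilon$, with alternating signs, at $n+1$ points of $[\alpha,\beta]$. Lagrange interpolation at these points shows that $\|p\|_{\lambda_j}\le1$ implies $|q(x)|\le|q_n(x)|/(1-\epsilon)$. At the point $x$ we have $|Dz^nq_n|\to|Dh|/2\le(1+\epsilon)/2$. Hence $\liminf N/R(x,Z)\ge2(1-\epsilon)/(1+\epsilon)$. ∎

**4. A Two-Sided Estimate at Every Step.** Let $Z_i=\{\lambda_1,\dots,\lambda_j\}\setminus\{\lambda_i\}$. For $\alpha<t<\lambda_j$ define

$$\Phi(t)=\sup_{\substack{\alpha<c\le\min(\beta,t)\\ r>0}}\ \sum_{i\le j}\Big(\frac{4r\,u_c(\lambda_i)}{(r+u_c(\lambda_i))^2}\Big)^2\,\frac{R_c(\lambda_i,Z_i,t)^2}{b_i^2(\lambda_i-t)}.\tag{4.1}$$

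THEOREM 4.1. *For all data, all $k\ge j$ and all $t\in(\alpha,\lambda_j)$,*

$$\Phi(t)\le G(t)\le16\,\Phi(t).$$

*Consequently $\mu_j\ge t$ for every admissible pair if $\sigma\Phi(t)\le\frac1{16}$, and $\mu_j<t$ for some admissible pair if $\sigma\Phi(t)>1$.*

*Proof.* For a given $c$ write $v_i=u_c(\lambda_i)$, $R_i=R_c(\lambda_i,Z_i,t)$, $Q_i=Q_{Z_i}$, $Q=Q_{\{\lambda_1,\dots,\lambda_j\}}$, and

$$\kappa_i(u)=\frac{4uv_i}{(u+v_i)^2}.$$

For the lower bound fix $c$, $r$ and $p\in\mathcal P_k$. Integrate $2rF_p(u)/((r+u)^2Q(u))$ along the imaginary axis and close the contour to the right. We have $Q'(v_i)=Q_i(v_i)/(2v_i)$ and $\int_{-\infty}^\infty2r(r^2+\tau^2)^{-1}d\tau=2\pi$. So the residue theorem and (3.1) give

$$\Big|\sum_i\kappa_i(r)\frac{F_p(v_i)}{Q_i(v_i)}\Big|\le\|p\|_t .$$

Here $F_p(v_i)/Q_i(v_i)=\pm R_i\,p(\lambda_i)$, with a sign that depends only on $i$. Take $y_i=\pm\kappa_i(r)R_i/a_i$ in (2.2), with the same signs. This yields $G(t)\ge\sum_i\kappa_i(r)^2R_i^2/a_i$. Hence $G(t)\ge\Phi(t)>0$.

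For the upper bound take $p_*$ and $X$ from Proposition 2.1. By (iii), $p_*$ has a zero between each two consecutive $\lambda_i$. Let $Z$ be the set of these $j-1$ zeros. By (ii), Lemma 3.1 applies with $c=\max X$. Since $R_c(\lambda_i,Z,t)|Q_Z(v_i)|=R_i|Q_i(v_i)|$, it gives

$$\Big|\frac{Q_Z(v_i)}{Q_i(v_i)}\Big|\le2R_i\,|p_*(\lambda_i)|.\tag{4.2}$$

It remains to eliminate the unknown set $Z$. The function

$$h(u)=\sum_i\frac{Q_Z(v_i)}{Q_i(v_i)}\,Q_i(u)\,\kappa_i(u)$$

is analytic in the closed right half-plane, vanishes at $0$ and $\infty$, and agrees with $Q_Z$ at the $j$ points $v_i$. If $|h|<1$ on the imaginary axis, Rouché's theorem would allow $Q_Z-h$ only $j-1$ zeros in the half-plane. So $|h(u)|\ge1$ at some imaginary point $u$ of modulus $\tau>0$. At this point

$$|\kappa_i(u)|=\frac{4\tau v_i}{\tau^2+v_i^2}\le2\kappa_i(\tau).$$

By (4.2), the Cauchy–Schwarz inequality and (i),

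$$1\le\Big(4\sum_i\kappa_i(\tau)R_i|p_*(\lambda_i)|\Big)^2\le\frac{16}{G(t)}\sum_i\frac{\kappa_i(\tau)^2R_i^2}{a_i}\le\frac{16\,\Phi(t)}{G(t)}.$$

The last assertion of the theorem follows from Theorem 2.1. ∎

*Remark.* The theorem allows $t<\beta$. It therefore covers the early steps, before the gap $d$ has any effect. The choice $r=u_c(\lambda_i)$ shows that a small component $b_i$ with $i<j$ can by itself spoil $\mu_j$. Testing with the one-parameter family $\kappa_i(r)$ is an idea from the theory of Carleson embeddings [4].

**5. The Error in the $j$th Eigenvalue.** With $R$ as in Lemma 3.2, put

$$e_i=\frac{\sigma}{b_i^2}R(\lambda_i,Z_i)^2\quad(i\le j),\qquad S=4\sum_{i<j}\frac{e_i}{\lambda_i-\lambda_j}.$$

Each $e_i$ is computed from (3.2), at the value of $c$ determined by (3.4). For $c=\beta$ and $i=j$ this gives (1.3).

THEOREM 5.1. *Let $k\ge j$. If $S<1$, then every admissible pair satisfies*

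$$0\le\lambda_j-\mu_j\le\frac{4e_j}{1-S}.\tag{5.1}$$

*Whatever the value of $S$,*

$$\Delta\ge\frac{e_j}{1+e_j/d}.\tag{5.2}$$

*For fixed data, $\Delta/(4e_j)\to1$ as $k\to\infty$. Thus the constant $4$ in the numerator of* (5.1) *cannot be lowered.*

*Proof.* By Lemma 3.2 there are $p_i\in\mathcal P_k$ that vanish on $Z_i$ and satisfy $p_i(\lambda_i)=1$ and $\|p_i\|_{\lambda_j}\le2R(\lambda_i,Z_i)$. For $t<\lambda_j$ the polynomial $\sum_i y_ip_i$ shows that $N_t(y)\le2\sum_i|y_i|R(\lambda_i,Z_i)$. By the Cauchy–Schwarz inequality,

$$\sigma G(t)\le4\sum_{i\le j}\frac{e_i}{\lambda_i-t}\le S+\frac{4e_j}{\lambda_j-t}.$$

The right side equals $1$ when $\lambda_j-t=4e_j/(1-S)$. Theorem 2.1 now gives (5.1).

Let $N$ be the minimum in Lemma 3.2 for $x=\lambda_j$ and $Z=Z_j$, and put $e=\sigma N^2/b_j^2\ge e_j$. Let $t=\lambda_j-\eta$ with $0<\eta<e/(1+e/d)$. Then $\eta<d$, and $t-x\ge(1-\eta/d)(\lambda_j-x)$ on $[\alpha,\beta]$. The choice $y=(0,\dots,0,1)$ in (2.2) gives

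$$\sigma G(t)\ge e\,(1-\eta/d)/\eta>1 .$$

So $\Delta>\eta$ by Theorem 2.1. Hence $\Delta\ge e/(1+e/d)$, which implies (5.2).

As $k\to\infty$ all the $e_i$ tend to zero, and $e/e_j\to4$ by Lemma 3.2. This proves the last assertion. ∎

*Remark.* Suppose, as in [8, Lemma 5.1], that $A$ may also have eigenvalues in a known finite set $L\subset(\beta,\lambda_j)$. If $k\ge j+|L|$, then (5.1) remains valid with $Z_i\cup L$ in place of $Z_i$. The proof is the same, with $K=[\alpha,\beta]\cup L$ in Theorem 2.1.

If the values $\mu_1,\dots,\mu_{j-1}$ may be used, as they are in (1.1), the term $S$ is not needed.

THEOREM 5.2. *Let $k\ge j$, and let $j=1$ or $\mu_{j-1}>\lambda_j$. Then, with $Z=\{\mu_1,\dots,\mu_{j-1}\}$,*

$$\lambda_j-\mu_j\le\frac{4\sigma}{b_j^2}R(\lambda_j,Z)^2 ,\tag{5.3}$$

*and this bound is strictly smaller than the right side of* (1.1).

*Proof.* Let $p$ be the minimal polynomial of Lemma 3.2 for $x=\lambda_j$. The vector $g=p(A)f$ equals $p(B)f$, so it is orthogonal to the first $j-1$ eigenvectors of $B$. Therefore

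$$\lambda_j-\mu_j\le\frac{((\lambda_j-A)g,g)}{\|g\|^2}\le\frac{\sigma\|p\|_{\lambda_j}^2}{b_j^2},$$

and (5.3) follows.

For the comparison, let $C(c)$ be the right side of (1.1) with $c$ in place of $\beta$ and $\lambda_j-c$ in place of $d$. It increases with $c$. Put $u=u_c(\lambda_j)$, $z=(1-u)/(1+u)$ and $n=k-j+1$. The value of $T_n$ that occurs in $C(c)$ is $(z^{-n}+z^n)/2$, and for $\zeta>\lambda_j$

$$z\,\frac{u_c(\zeta)+u}{u_c(\zeta)-u}=\frac{\zeta-\alpha}{\zeta-\lambda_j}\Big(\frac{u+u_c(\zeta)}{u+1}\Big)^2 .$$

Hence

$$\frac{4\sigma}{b_j^2}R_c(\lambda_j,Z,\lambda_j)^2=C(c)\,\big[(1-z)(1+z^{2n})\big]^2\prod_{\zeta\in Z}\Big(\frac{u+u_c(\zeta)}{u+1}\Big)^4.\tag{5.4}$$

Every factor after $C(c)$ is less than $1$. Taking the maximizing $c$ completes the proof. ∎

The same identity with $Z=Z_j$ shows that $4e_j$ is always smaller than the main term of the Kaniel–Paige estimate. When the maximum is at $c=\beta$, the ratio in either comparison is at most $16^j\gamma^{2j-1}$, where $\gamma=(\lambda_1-\beta)/(\lambda_1-\alpha)$.

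We turn to the number of steps. For $\xi\ge0$ put

$$u(\xi)=(1-e^{-\xi})^{1/2},\qquad s(\xi)=\log\frac{1+u(\xi)}{1-u(\xi)}=2\operatorname{arccosh}e^{\xi/2},$$

$$\Gamma(\xi,\xi')=\log\frac{u(\xi)+u(\xi')}{|u(\xi)-u(\xi')|}.$$

Then $s'=1/u$ is decreasing and exceeds $1$. From $u\le\sqrt\xi$ and $s=\xi+2\log(1+u)$ we get

$$\max(\xi,2\sqrt\xi)\le s(\xi)\le\xi+2\sqrt\xi.\tag{5.5}$$

Also $(s^2)'=2s/\tanh(s/2)$ is increasing, so $s(r\xi)\ge\sqrt r\,s(\xi)$ for $r\ge1$.

LEMMA 5.1. *If the positive numbers $\xi_1,\dots,\xi_j$ are at mutual distance at least $\delta>0$, then for each $i$*

$$\sum_{l\ne i}\Gamma(\xi_i,\xi_l)\le k_0\,s(\xi_i),\qquad k_0=\frac{s((j-1)\delta)}{\delta}.$$

*Proof.* Differentiation gives $(\partial_\xi+\partial_{\xi'})\Gamma=s'(\xi)s'(\xi')$, and $\Gamma$ vanishes when one argument is zero. So for $\xi\ne\xi'$

$$\Gamma(\xi,\xi')=\int_0^{\min(\xi,\xi')}s'(\xi-\eta)\,s'(\xi'-\eta)\,d\eta.\tag{5.6}$$

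Attach to each $\xi_l$, $l\ne i$, the adjacent open interval of length $\delta$ on the side facing $\xi_i$. These intervals are disjoint. Call their union $J$. The function $\Gamma(\xi_i,\cdot)$ increases towards $\xi_i$ from both sides, so

$$\delta\sum_{l\ne i}\Gamma(\xi_i,\xi_l)\le\int_J\Gamma(\xi_i,\xi')\,d\xi'=\int_0^{\xi_i}s'(\xi_i-\eta)\int_{J\cap(\eta,\infty)}s'(\xi'-\eta)\,d\xi'\,d\eta .$$

Since $s'$ decreases and $J$ has length $(j-1)\delta$, the inner integral is at most $s((j-1)\delta)$. ∎

THEOREM 5.3. *Let $\delta>0$, $b>0$ and $0<\epsilon\le\frac12$. Suppose that $|b_i|\ge b$ for $i\le j$, and that in the sequence $\lambda_1-\alpha,\dots,\lambda_j-\alpha,\beta-\alpha$ each term is at least $e^\delta$ times the next. Put*

$$k^*=\frac{s((j-1)\delta)}{\delta}+\frac1{2s(\delta)}\log\frac{64}{\epsilon b^2}.$$

(a) *If $k\ge k^*$, then $\lambda_j-\mu_j\le\epsilon d$ for every admissible pair.*

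(b) *Suppose that all the ratios equal $e^\delta$, that $|b_i|=b$ for $i\le j$, and that $jb^2\le\frac12$. If $j\le k\le k^*-5/\sqrt\delta$, then $\lambda_j-\mu_j>\epsilon d$ for some admissible pair.*

*Proof.* (a) We have $k>k_0\ge j-1$, so $k\ge j$. Put $E=2(k-k_0)s(\delta)$. Then $e^{-E}\le\epsilon b^2/64$, and in particular $E>2$.

For $\alpha<c\le\beta$ let $\xi_i=\log((\lambda_i-\alpha)/(c-\alpha))$, so that $u_c(\lambda_i)=u(\xi_i)$. These numbers are at mutual distance at least $\delta$, and $\xi_i\ge r\delta$ with $r=j+1-i$. By (3.2) and Lemma 5.1,

$$R_c(\lambda_i,Z_i,\lambda_j)\le2(\lambda_j-\alpha)^{1/2}\,u(\xi_i)\,e^{-(k-k_0)s(\xi_i)}.$$

As a function of $s=s(\xi_i)$, the right side has logarithmic derivative $1/\sinh s-(k-k_0)$. This is negative for $s\ge s(\delta)$ because $E>2$. We may therefore replace $\xi_i$ by $r\delta$, and we obtain

$$e_i\le4b^{-2}(\lambda_j-\alpha)(1-e^{-r\delta})\,e^{-E\sqrt r}.$$

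Since $d\ge(\lambda_j-\alpha)(1-e^{-\delta})$, this gives $4e_j\le\epsilon d/4$. Since $\lambda_i-\lambda_j\ge(\lambda_j-\alpha)(r-1)\delta$, it also gives

$$S\le\frac{16}{b^2}\sum_{r\ge2}\frac r{r-1}e^{-E\sqrt r}\le\frac{32e^{-E}}{b^2}\int_1^\infty e^{-2(\sqrt x-1)}dx=\frac{48e^{-E}}{b^2}\le\frac34 .$$

Now (5.1) yields $\lambda_j-\mu_j\le\epsilon d$.

(b) Take $c=\beta$, so that the $\xi_i$ are $\delta,2\delta,\dots,j\delta$. By (5.6), $\Gamma(\delta,r\delta)\ge s(\delta)s'(r\delta)$ for $r\ge2$. By (5.5) and $s'>1$,

$$\sum_{r=2}^js'(r\delta)\ge\frac{s((j+1)\delta)-s(2\delta)}\delta\ge k_0-2\sqrt{2/\delta}.$$

We have $\sigma\ge\frac12$, $d=(\lambda_j-\alpha)u(\delta)^2$ and $s(\delta)\ge2\sqrt\delta$. So (3.2) gives

$$\frac{e_j}d\ge\frac1{2b^2}\exp\Big(-2s(\delta)\big(k-k_0+2\sqrt{2/\delta}\,\big)\Big)\ge\frac{\epsilon}{128}\,e^{4(5-2\sqrt2)}>2\epsilon .$$

By (5.2), $\Delta>2\epsilon d/(1+2\epsilon)\ge\epsilon d$. ∎

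*Remark.* By (5.5) the delay $k_0$ is at most $j-1+2\sqrt{(j-1)/\delta}$. For the data in (b) the product in (1.1) is at least $(j\delta)^{-2(j-1)}$. So the right side of (1.1) cannot fall below $d$ until $k-j+1\ge(j-1)\log(1/(j\delta))/s(\delta)$. For small $\delta$ we have $s(\delta)\sim2\sqrt\delta$, which gives the comparison stated in Section 1.

We close with the example treated in [8]:

$$\lambda_1=1,\quad\lambda_2=0.99,\quad\lambda_3=0.96,\quad[\alpha,\beta]=[0,0.9],\quad|b_1|=|b_2|=|b_3|=0.01,\quad k=52.$$

Here $u_1=10^{-1/2}$, $u_2=11^{-1/2}$ and $u_3=\frac14$, and all the maxima are attained at $c=\beta$. For $j=3$ we find $e_3\approx1.089\cdot10^{-16}$ and $S<10^{-17}$. Theorem 5.1 gives

$$1.08\cdot10^{-16}<\Delta<4.36\cdot10^{-16}.$$

The figure given in [8] is $10^{-10}$, and the right side of (1.1) is about $1.7\cdot10^{-12}$. For the first two eigenvalues, the remark after Theorem 5.1 gives $\lambda_1-\mu_1<3.2\cdot10^{-21}$ and $\lambda_2-\mu_2<1.4\cdot10^{-19}$, against $10^{-16}$ and $10^{-13}$ in [8].

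---

1. N. I. ACHIESER, *Theory of Approximation*, Ungar, New York, 1956.

2. B. BECKERMANN, S. GÜTTEL & R. VANDEBRIL, "On the convergence of rational Ritz values," *SIAM J. Matrix Anal. Appl.*, v. 31, 2010, pp. 1740–1774.

3. B. BECKERMANN & T. HELART, "On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients," arXiv:1707.07871, 2017.

4. P. L. DUREN, "Extension of a theorem of Carleson," *Bull. Amer. Math. Soc.*, v. 75, 1969, pp. 143–146.

5. A. EREMENKO & P. YUDITSKII, "Comb functions," *Contemp. Math.*, v. 578, 2012, pp. 99–118.

6. A. GREENBAUM, "Comparison of splittings used with the conjugate gradient algorithm," *Numer. Math.*, v. 33, 1979, pp. 181–193.

7. C. JOHNSON & A. D. KENNEDY, "Bounds on the convergence of Ritz values from Krylov subspaces to interior eigenvalues of Hermitean matrices," arXiv:1110.3034, 2011.

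8. S. KANIEL, "Estimates for some computational techniques in linear algebra," *Math. Comp.*, v. 20, 1966, pp. 369–378.

9. A. B. J. KUIJLAARS, "Which eigenvalues are found by the Lanczos method?," *SIAM J. Matrix Anal. Appl.*, v. 22, 2000, pp. 306–321.

10. R.-C. LI, "Sharpness in rates of convergence for the symmetric Lanczos method," *Math. Comp.*, v. 79, 2010, pp. 419–435.

11. R.-C. LI & L.-H. ZHANG, "Convergence of the block Lanczos method for eigenvalue clusters," *Numer. Math.*, v. 131, 2015, pp. 83–113.

12. R. A. MEYER, C. MUSCO & C. MUSCO, "On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation," arXiv:2305.02535, 2023.

13. C. C. PAIGE, *The Computation of Eigenvalues and Eigenvectors of Very Large Sparse Matrices*, Ph.D. thesis, University of London, 1971.

14. Y. SAAD, "On the rates of convergence of the Lanczos and the block-Lanczos methods," *SIAM J. Numer. Anal.*, v. 17, 1980, pp. 687–706.

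15. J. C. URSCHEL, "Uniform error estimates for the Lanczos method," arXiv:2003.09362, 2020.
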